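\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lp}[1]{\mathrm{L}^{#1}}
\newcommand{\Hk}[1]{\mathrm{H}^{#1}}
\newcommand{\Ck}[1]{\mathrm{C}^{#1}}
\newcommand{\hPsi}{\hat\Psi}
\newcommand{\hPhi}{\hat\Phi}

\title{Minimax Rates for Regression from an Unweighted Proximity Graph}
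\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph poly-Laplacian regression replaces the smoothing spline by a problem posed entirely on a proximity graph. We determine how much is lost in passing to the graph. The feature vectors are sampled from an unknown smooth density on an unknown closed manifold of dimension $d\geq2$, the labels are noisy values of a function in $\Hk{s}$, and the estimator sees only the labels and the unweighted $\eps$-graph. For every $s\in\bbN$ and every polynomial scaling of $\eps$ above the connectivity scale, we show that the minimax error is of order $n^{-s/(2s+d)}+(n\eps^{d-1})^{-1}$, up to a factor $n^{o(1)}$ in the second term. This identifies the critical sparsity below which no method intrinsic to the graph can attain the spline rate. The upper bound follows from a geometric result: the unweighted graph determines the smooth structure of the manifold to precision $n^{o(1)}(n\eps^{d-1})^{-1}$, which is polynomially finer than the spacing of the sample.
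\end{abstract}

\section{Introduction}\label{sec:Intro}

A smoothing spline fits labels $y_i=g(x_i)+\xi_i$, observed at points $x_i$ of a known $d$-dimensional domain, by minimising
\[ \frac1n\sum_{i=1}^n|u(x_i)-y_i|^2+\tau\|\nabla^su\|_{\Lp{2}}^2. \]
For $g\in\Hk{s}$ and $2s>d$ its error is of order $n^{-s/(2s+d)}$, which is optimal~\cite{Wahba,Stone}. When the points lie on an unknown manifold the penalty is not available. One then joins the points that are within distance $\eps$ of each other, forms the graph Laplacian $\Delta_n$, and minimises
\begin{equation}\label{eq:poly}
\frac1n\sum_{i=1}^n|u(x_i)-y_i|^2+\tau\langle\Delta_n^su,u\rangle_{\Lp{2}(\mu_n)},
\end{equation}
where $\mu_n$ is the empirical measure. Garc\'ia Trillos, Murray and Thorpe~\cite{GTMT} proved the rate $(\log n/n)^{s/(4s+d)}$ for this estimator, for smooth $g$ on the torus and graphs with $n\eps^{d+4s}\gtrsim\log n$. They emphasise that the method is \emph{intrinsic}: once the graph is built, the coordinates of the points are not used again.
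\vspace{\baselineskip}

This raises a question that does not depend on the choice of regulariser. A rate of high order requires one to distinguish very smooth functions from moderately smooth ones, while an unweighted graph records only which points are close. Does the graph contain enough information to reach the spline rate, and how sparse may it be? We show that the best error that an intrinsic method can achieve is, up to $n^{o(1)}$ in the second term,
\begin{equation}\label{eq:rate}
n^{-\frac{s}{2s+d}}+\frac{\eps}{k},\qquad k:=n\eps^d.
\end{equation}
Here $k$ is the order of the degree, and $\eps/k$ is the distance through which a point can typically be moved without changing its neighbours. The lower bound is a simple consequence of this description. The substance of the result is that there is no other obstruction, even when the manifold and the density are unknown. For comparison, the average position of the neighbours of a point fluctuates by the much larger amount $\eps/\sqrt k$.
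\vspace{\baselineskip}

Earlier work on graph regression gives sufficient conditions for particular estimators. Green, Balakrishnan and Tibshirani showed that~\eqref{eq:poly} is minimax for $s=1$ and $d\le3$~\cite{GBT1}. They also showed that projection onto graph eigenvectors is minimax for all $s$ on flat domains, and for $s\le3$ on manifolds, when $\eps$ is at least of order $n^{-1/(d+2s-2)}$ and not too large~\cite{GBT2}; see~\cite{SBP} for other normalisations. Rosa and Rousseau~\cite{RR} obtained minimax rates up to logarithms for H\"older functions of any order on a manifold, with a suitably tuned radius. Regression on a given latent position graph is studied, for H\"older exponents at most one, in~\cite{GKBD}. We know of no earlier result that gives the minimax error as a function of $\eps$ for higher smoothness.

There is also a literature on recovering geometry from a graph. Latent distances are estimated by shortest paths in~\cite{ACPV}, and manifolds are reconstructed from random connections in~\cite{HJM}. For uniform samples on a known domain, Dani, D\'iaz, Hayes and Moore~\cite{DDHM} recover positions with an error polynomially smaller than $\eps$. They also note that moving a single point limits the precision, and our lower bound adapts this observation. Recent work on graph eigenvectors~\cite{AV,GTLV,Divol} controls fluctuations over all length scales, using ideas from stochastic homogenisation. In our problem the positions themselves are not identifiable. What regression needs, and what we recover, is their image under \emph{some} smooth embedding.
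\vspace{\baselineskip}

The proof has a local and a global part. Locally, we show that two well-distributed realisations of the same graph differ by a polynomial map, up to an error of about $\eps/k$. This is a stability statement in the spirit of the Beckman--Quarles theorem~\cite{BQ}, and we reduce it to Fr\'echet's characterisation of polynomials~\cite{Frechet}. Chaining the local charts across the manifold would only give precision $1/k$. We instead construct global coordinates by solving a non-local elliptic equation with a stochastic iteration that uses fresh vertices at each step. Each step is unbiased, so no homogenised coefficient has to be identified. The iteration uses a two-level preconditioner of a standard kind~\cite{Xu}. Its variance is reduced by iterating the density normalisation of Coifman and Lafon~\cite{CL}. That one such normalisation cancels the leading Monte Carlo error was shown by Delyon and Portier~\cite{DP}, and our use of $U$-statistics to remove bias follows the idea of higher order influence functions~\cite{RLTV}.

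\subsection{Discrete Setting}

We fix integers $D>d\geq2$ and $s\geq1$, a small $\kappa>0$, and positive numbers $\Lambda_0,\Lambda_1,\dots$
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1}{\bf The manifold:} $M\subset B(0,\Lambda_0)\subset\bbR^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, with reach at least $1/\Lambda_0$. Over the ball of radius $1/(8\Lambda_0)$ in each tangent plane it is locally the graph of a function with $\Ck{j}$ norm at most $\Lambda_j$, for all $j$.
\item\label{A2}{\bf The feature vectors:} $x_1,\dots,x_n$ are iid with law $\mu=\rho\dd x$, where $\mathrm{d}x$ is the volume measure, $\rho\geq1/\Lambda_0$, and $\|\rho\|_{\Ck{j}}\le\Lambda_j$ for all $j$.
\item\label{A3}{\bf The graph:} $W_{ij}=\one\{\sfd(x_i,x_j)<\eps\}$, where $\sfd$ is either the Euclidean or the geodesic distance, and $n^{-1/d+\kappa}\le\eps\le n^{-\kappa}$.
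\item\label{A4}{\bf The labels:} $y_i=g(x_i)+\xi_i$, where $\|g\|_{\Hk{s}(M)}\le1$ and the $\xi_i$ are iid, centred, of variance at most one, and independent of the $x_i$.
\end{enumerate}
A pair $(M,\rho)$ satisfying \ref{A1} and \ref{A2} is called \emph{admissible}. The setting of~\cite{GTMT} with an indicator kernel is included, by taking a flat torus with its geodesic distance. An estimator $\hat u\in\bbR^n$ is \emph{intrinsic} if it is a function of $W$ and $(y_i)$ only. It may use $n$, $\eps$ and the fixed parameters.

Constants $C,c>0$ may depend on all fixed parameters, including orders of differentiation, but not on $n$, $\eps$, $g$ or the admissible pair. We assume throughout that $n$ is large. An event has \emph{overwhelming probability} if it fails with probability at most $C_\alpha n^{-\alpha}$ for every $\alpha$.

\subsection{Continuum Operators}

We write $B_r$ for the ball of radius $r$ about the origin of $\bbR^d$, and $\pi_x$ for the orthogonal projection onto $T_xM\cong\bbR^d$. Let
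\[ \eta_\eps(x,y)=\frac{\one\{\sfd(x,y)<\eps\}}{|B_1|\eps^d},\qquad Kf(x)=\int_M\eta_\eps(x,y)f(y)\dd y. \]
For both distances, $\sfd(x,\exp_xw)^2=|w|^2+O(|w|^4)$ is smooth. By the Morse lemma there is, locally in $x$, a smooth map $\psi(x,w)=\exp_x(w+O(|w|^3))$ with $\sfd(x,\psi(x,w))=|w|$. Hence
\begin{equation}\label{eq:K}
Kf(x)=\frac1{|B_1|}\int_{B_1}f(\psi(x,\eps w))\,\mathcal J(x,\eps w)\dd w
\end{equation}
with a smooth Jacobian $\mathcal J(x,w)=1+O(|w|^2)$. In particular $K$ preserves smoothness, although its kernel is discontinuous. For a positive weight $q$ we define
\[ A_qu(x)=u(x)+\frac1{\eps^2}\int_M\eta_\eps(x,y)\big(u(x)-u(y)\big)q(y)\dd y,\qquad A_\infty=1+\frac{\Delta_M}{2d+4}, \]
where $\Delta_M\geq0$ is the Laplace--Beltrami operator. The operator $A_q$ is self-adjoint on $\Lp{2}(q\dd x)$. Its inverse is the resolvent of a jump process, and so is a Markov operator. If $q=1+O(\eps)$ in every $\Ck{j}$, then Taylor expansion in~\eqref{eq:K} gives, for every H\"older index $\lambda\geq0$,
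\begin{equation}\label{eq:cons}
\|(A_q-A_\infty)u\|_{\Ck{\lambda}}\le C\eps\|u\|_{\Ck{\lambda+3}}.
\end{equation}

\subsection{Main Results}

\subsubsection{$\Lp{2}$ Error Estimates}

\begin{theorem}[{\bf Minimax Error}]\label{thm:main}
Assume \ref{A1}--\ref{A4}. For every $a>0$ there is an intrinsic estimator $\hat u$ such that, for all admissible $(M,\rho)$ and all $g$,
\[ \Big(\bbE\|\hat u-g\|_{\Lp{2}(\mu_n)}^2\Big)^{1/2}\le C\Big(n^{-\frac{s}{2s+d}}+\frac{n^a}{n\eps^{d-1}}\Big). \]
Conversely, if the noise is standard Gaussian, then for every admissible $(M,\rho)$ and every intrinsic estimator $\hat u$,
\[ \sup_{\|g\|_{\Hk{s}}\le1}\Big(\bbE\|\hat u-g\|_{\Lp{2}(\mu_n)}^2\Big)^{1/2}\geq c\Big(n^{-\frac{s}{2s+d}}+\frac{1}{n\eps^{d-1}}\Big). \]
\end{theorem}

Comparing the two terms gives the following.

\begin{corollary}[{\bf Critical Radius}]
Let $\eps=n^{-p}$ with $0<p<1/d$, let the noise be standard Gaussian, and set
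\[ p_*=\frac{s+d}{(2s+d)(d-1)}. \]
If $p<p_*$, an intrinsic estimator attains the spline rate $n^{-s/(2s+d)}$, with no logarithmic loss. If $p>p_*$, the minimax error over intrinsic estimators is $n^{-1+p(d-1)+o(1)}$, which is polynomially larger.
\end{corollary}

\begin{remark}
We have $p_*\geq1/d$ exactly when $s(d-2)\le d$. In that case any polynomially growing degree is enough; on surfaces this holds for every $s$. Otherwise the critical degree is $n^{(s(d-2)-d)/((2s+d)(d-1))}$. For $d=s=3$ the results of~\cite{GTMT} and~\cite{GBT2} need degree at least $n^{4/5}$ and $n^{4/7}$ respectively, while any positive power of $n$ suffices here. For $d=3$ and $s=6$ the critical degree is $n^{1/10}$.
\end{remark}

\subsubsection{Recovery of the Smooth Structure}

\begin{theorem}[{\bf Smooth Coordinates}]\label{thm:coord}
Assume \ref{A1}--\ref{A3}, and let $m\in\bbN$ and $a>0$. There are $D'\in\bbN$, independent of $n$, and vectors $\hPhi_1,\dots,\hPhi_n\in\bbR^{D'}$, depending only on $W$, with the following property. There is a map $\Phi:M\to\bbR^{D'}$, determined by $(M,\rho)$ and $\{x_i\}_{i\le n/4}$, such that with overwhelming probability
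\[ \|\Phi\|_{\Ck{2m}}\le C,\qquad |\Phi(x)-\Phi(y)|\geq c|x-y|\ \text{ on }M,\qquad \max_{i\le n}|\hPhi_i-\Phi(x_i)|\le\frac{n^a}{n\eps^{d-1}}. \]
\end{theorem}

\begin{remark}
The precision $(n\eps^{d-1})^{-1}=n^{-1/d}k^{-(d-1)/d}$ is polynomially smaller than the typical distance $n^{-1/d}$ between nearest neighbours.
\end{remark}

\begin{remark}
Our results concern the information in the graph. The estimator is not the minimiser of~\eqref{eq:poly}, and its first step is a search for which we give no bound on the running time. We do not know whether the factor $n^a$ can be removed, and we do not treat subpolynomial degrees. The lower bound does not apply to weights that determine the edge lengths.
\end{remark}

\subsection{Outline}

Section~\ref{sec:Local} constructs accurate charts on balls slightly larger than $\eps$. Section~\ref{sec:Global} turns them into global coordinates and proves Theorem~\ref{thm:coord}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:Error}.

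\section{Local Estimates}\label{sec:Local}

A function $f$ on $M$ is \emph{observable} from a set of vertices if $f(x)$ is given by a known rule in terms of the graph on that set and the neighbours of $x$ in it. Its values at all vertices can then be read from $W$. We fix $n_1\in[n/5,n]$ and call $x_1,\dots,x_{n_1}$ the \emph{pilot} points. This section proves the following.

\begin{proposition}\label{prop:local}
Let $0<a\le\kappa/(100d)$. There are $b\in(0,a]$ and $N\in\bbN$ such that the following holds with
\[ R=n^b,\qquad \ell=R\eps,\qquad \gamma=n^{3a}/k. \]
From the graph on the pilot points one can select a manifold $M'$ satisfying \ref{A1} and an observable map $\hPsi:M\to M'$ such that, with overwhelming probability:
\begin{enumerate}[label=(\roman*)]
\item $c|x-y|-C\eps\le|\hPsi(x)-\hPsi(y)|\le C|x-y|+C\eps$, and $\hPsi(M)$ is $\eps$-dense in $M'$;
\item there is $\Psi:M\to\bbR^D$ with $\|\hPsi-\Psi\|_\infty\le\gamma\eps$ and $\|\Psi\|_{\Ck{1+j}}\le C_j\ell^{-j}$ for all $j\geq0$;
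\item for each $x\in M$ there is a polynomial map $\Theta$ of degree at most $N$ such that, with $\pi'$ the projection onto $T_{\hPsi(x)}M'$,
\[ \big|\pi_x(y-x)-\Theta\big(\pi'(\hPsi(y)-\hPsi(x))\big)\big|\le\gamma\eps\qquad\text{if }|\hPsi(y)-\hPsi(x)|\le2\ell. \]
\end{enumerate}
\end{proposition}

The idea is to compare the sample with another realisation of its graph. A pair at distance just below $\eps$ cannot be stretched, and a pair at distance just above $\eps$ cannot be compressed. Such pairs are rare, but they are spread evenly enough for these inequalities to force an approximate equation, whose solutions are polynomials.

\subsection{Regular Configurations}

Near $o\in M$ we use the rescaled coordinates $z=\pi_o(x-o)/\eps$, and we write $F(z,w)$ for $\sfd^2/\eps^2$ in these coordinates. On bounded sets $F$ is a smooth function of $(\eps,z,w)$. It equals $|z-w|^2$ at $\eps=0$, and its Taylor coefficients in $\eps$ are polynomials. Since $\eps\le n^{-\kappa}$, it is within $n^{-2}$ of a polynomial of bounded degree. The same approximation holds for changes of rescaled coordinates. We set
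\[ \sigma=n^a/k,\qquad \theta=n^{-a/(6d+3)}. \]
For a constant $R_0$ to be chosen later, we define matrices indexed by the pilot points with $z_i\in B_{R_0}$:
\[ S^\pm_{ij}=\frac{\one\{0<\pm(\sqrt{F(z_i,z_j)}-1)<\sigma\}}{k\sigma},\qquad S^r_{ij}=\frac{\one\{1<|z_i-z_j|<1+r\}}{kr}. \]
We call a pair \emph{inner} if $S^-_{ij}>0$ and \emph{outer} if $S^+_{ij}>0$.

\begin{lemma}\label{lem:regular}
With overwhelming probability the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $E$ is an intersection of at most three sets, each a $\sfd$-ball of radius at most $10\eps$ or its complement, then
\[ \big|\#\{i\le n_1:x_i\in E\}-n_1\mu(E)\big|\le\sqrt{n\mu(E)}\log n+\log^2n. \]
\item\label{R2} For every $o$ in a fixed maximal $\eps$-separated subset of $M$, and for $r\in\{n^{-a},\theta^{1/8}\}$, we have $\|S^\pm-S^r\|_{\mathrm{op}}\le Cr^{1/3}$.
\end{enumerate}
\end{lemma}

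\begin{proof}
Rounding centres and radii at resolution $n^{-2}$ places each $E$ between two sets from a family of polynomial size, whose measures differ by $O(n^{-2})$. Bernstein's inequality and a union bound give \ref{R1}.

For \ref{R2}, write $k(S^\pm-S^r)_{ij}=h(z_i,z_j)$. We first show that the kernel $h$ has operator norm at most $Cr^{1/3}$ on $\Lp{2}(B_{R_0})$. By the coarea formula it is a difference of averages of the operators
\[ f\mapsto\int\delta\big(\varrho(\cdot,w)-t\big)f(w)\dd w,\qquad \varrho(z,w)\in\{\sqrt{F(z,w)},\,|z-w|\},\quad|t-1|\le r. \]
These are small smooth perturbations of the spherical mean, so they have non-vanishing rotational curvature. Such operators gain $(d-1)/2$ derivatives in $\Lp{2}$, locally and with uniform bounds~\cite[Chapter XI, \S3]{Stein}. By symmetry they are locally bounded from $\Hk{-1/2}$ to $\Lp{2}$. In polar coordinates each has the form $\int_{S^{d-1}}f(z+t(z,u)u)j(z,u)\dd u$, where $t,j=1+O(r)$ in $\Ck{1}$. Any two of them therefore differ by $O(r)$ from $\Hk{1}$ to $\Lp{2}$. Splitting $f$ into its mollification at scale $r^{2/3}$ and a remainder gives the bound $Cr^{1/3}$.

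We pass to the sample with Rudelson's inequality, in the form given in~\cite[Lemma 1]{Oliveira}: if at most $n$ iid vectors $Y_i$ in a Hilbert space satisfy $|Y_i|^2\le L$, then
\[ \Big\|\sum Y_i\otimes Y_i\Big\|\le2\Big\|\sum\bbE\,Y_i\otimes Y_i\Big\|+2L\log^2n \]
with overwhelming probability. Extend $h$ by zero and split the indices into two sets $I$ and $J$. First take $Y_j=h(\cdot,z_j)\in\Lp{2}(B_{R_0})$ for $j\in J$, with $L=C/\sigma$. Their Gram matrix has norm at most $C(kr^{2/3}+\sigma^{-1}\log^2n)\le Ckr^{2/3}$. Next condition on the points in $J$ and take $Y_i=(h(z_i,z_j))_{j\in J}$ for $i\in I$. By the upper bound in \ref{R1} for the points in $J$, we may take $L=Ck/\sigma$. It follows that the $I\times J$ block has norm at most $Ckr^{1/3}$ with overwhelming probability.

The full matrix has zero diagonal, so it is four times the average of these blocks over all splittings. By Markov's inequality, with overwhelming probability the bound fails for at most a fraction $n^{-10}$ of the splittings. Every block has norm at most $n^2$, and \ref{R2} follows.
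\end{proof}

\subsection{A Functional Equation}

Let $D_hv(z)=v(z+h)-v(z)$ and $\mathcal A=\{h\in\bbR^d:1+r/3<|h|<1+2r/3\}$, where $0<r\le1$.

\begin{lemma}\label{lem:frechet}
Let $L\geq d$ and $R'>10L$. Let $v:B_{R'+2}\to\bbR^d$ satisfy $|v|\le1$, and let $p(z,u)$ be a polynomial of degree at most $L-2$ in $z$. Suppose that
\[ \int_{B_{R'}}\frac1{|\mathcal A|}\int_{\mathcal A}\Big|p\Big(z,\frac h{|h|}\Big)+2\frac h{|h|}\cdot D_hv(z)\Big|\dd h\dd z\le C\theta. \]
Then there is a polynomial map $P_1$ of degree less than $L$, with bounded coefficients, such that $\|v-P_1\|_{\Lp{1}(B_{R'-10L})}\le C\theta^{1/3}$. The constants do not depend on $r$.
\end{lemma}

\begin{proof}
All integrals in $z$ are over balls, which shrink by less than $10L$ in total. Let $h_1,\dots,h_L$ be independent and uniform in $\mathcal A$, let $u_l=h_l/|h_l|$, and set $V=D_{h_1}\cdots D_{h_L}v$. Any $L-1$ differences annihilate $p$, so the hypothesis gives $\bbE\int|u_l\cdot V|\dd z\le C\theta$ for each $l$. Also $|V|\le2^L$ and $\bbP(|\det(u_1,\dots,u_d)|<t)\le Ct$. Taking $t=\theta^{1/2}$ we get $\bbE\int|V|\dd z\le C\theta^{1/2}$.

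Since $d\geq2$, the sum of two independent uniform points of $\mathcal A$ has a density bounded below on $B_1$. Expanding each factor with $D_{h+h'}v=D_hv+(D_{h'}v)(\cdot+h)$ gives
\begin{equation}\label{eq:frechet}
\int\int_{B_1^L}|D_{h_1}\cdots D_{h_L}v(z)|\dd h\dd z\le C\theta^{1/2}.
\end{equation}
Let $\varphi$ be a smooth even probability density supported in $B_1$, and set $\tilde v=v-(1-\varphi*)^Lv$. By~\eqref{eq:frechet}, $\|v-\tilde v\|_{\Lp{1}}\le C\theta^{1/2}$. The function $\tilde v$ is the convolution of $v$ with a fixed smooth function. So it has bounded derivatives of every order and also satisfies~\eqref{eq:frechet}. By interpolation, $(z,h)\mapsto D_{h_1}\cdots D_{h_L}\tilde v(z)$ has $\Ck{L}$ norm at most $C\theta^{1/3}$. Differentiating once in each $h_l$ at $h=0$ gives $|\nabla^L\tilde v|\le C\theta^{1/3}$. We take for $P_1$ the Taylor polynomial of $\tilde v$ at the origin.
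\end{proof}

\subsection{Rigidity on the Length Scale of the Graph}

\begin{lemma}\label{lem:rigid}
The constant $R_0$ can be chosen so that the following holds. Suppose the pilot points satisfy \ref{R1} and \ref{R2}. Let $(M',\rho')$ be admissible, and let $x_1',\dots,x_{n_1}'\in M'$ satisfy \ref{R1} for $(M',\rho')$ and have the same graph. Let $o$ be as in \ref{R2}. Let $z'$ and $F'$ refer to rescaled coordinates on $M'$ centred at $x'_{i_0}$, where $x_{i_0}$ is a pilot point nearest to $o$. Then there is a polynomial map $P$ of bounded degree, with coefficients within $Cn^{-2a}$ of those of a rigid motion, such that on $B_{10}$
\[ |z_i'-P(z_i)|\le n^a\sigma,\qquad\text{and}\qquad |F'(P(z),P(w))-1|\le Cn^a\sigma\quad\text{if }F(z,w)=1. \]
\end{lemma}

\begin{proof}
\emph{Step 1: a first approximation.} Let $i$ and $j$ be adjacent. By \ref{R1}, the fraction of the neighbours of $i$ that are neighbours of $j$ is $V(|z_i-z_j|)+O(\eps+k^{-1/2}\log n)$. Here $V(t)$ is the relative volume of the intersection of two unit balls with centres at distance $t$, and $V'\le-c$ on $[0,3/2]$. The same holds on $M'$, so corresponding edges have rescaled lengths that differ by $O(n^{-3a})$.

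In a ball of radius $1/3$ all points are adjacent, and some of them form a uniformly non-degenerate simplex. Trilateration shows that $z_i\mapsto z_i'$ is there a rigid motion up to $O(n^{-3a})$. Comparing overlapping balls, a single rigid motion works on $B_{R_0}$ with error at most $n^{-2a}$. We change the coordinates $z'$ so that it is the identity.

We now suppose that, on some ball,
\begin{equation}\label{eq:ind}
z_i'=P(z_i)+v_i,\qquad|v_i|\le\delta,\qquad n^a\sigma\le\delta\le n^{-2a},
\end{equation}
where $P=\Id+O(n^{-2a})$ is a polynomial of bounded degree. In Steps 2--4 we replace $\delta$ by $\theta^{1/7}\delta$. This changes $P$ by $O(\delta)$, increases its degree, and reduces the radius of the ball by a bounded amount.

\emph{Step 2: linearisation.} For a unit vector $u$, define $t(z,u)=1+O(\eps)$ by $F(z,z+tu)=1$. Solving this equation order by order shows that the Taylor coefficients of $t$ in $\eps$ are polynomials in $(z,u)$. Hence $F'(P(z),P(z+tu))-1$ is within $\sigma$ of a polynomial $p(z,u)$ of bounded degree. Set
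\[ u_{ij}=\frac{z_j-z_i}{|z_j-z_i|},\qquad e_{ij}=p(z_i,u_{ij})+2u_{ij}\cdot(v_j-v_i). \]
For inner and outer pairs, Taylor's theorem gives $F'(z_i',z_j')-1=e_{ij}+O(\sigma+n^{-2a}\delta)$. As the graphs agree,
\begin{equation}\label{eq:signs}
e_{ij}\le Cn^{-a}\delta\ \text{ for inner pairs},\qquad e_{ij}\geq-Cn^{-a}\delta\ \text{ for outer pairs}.
\end{equation}
By \ref{R1}, the points $(z_i,u_{ij})$ of either kind are $o(1)$-dense in the product of a slightly smaller ball with $S^{d-1}$. On this set the Lipschitz constant of a polynomial of bounded degree is at most $C$ times its supremum. So~\eqref{eq:signs} gives $\sup|p|\le C\delta+o(1)\sup|p|$, and therefore
\begin{equation}\label{eq:p}
\sup|p|+\mathrm{Lip}(p)\le C\delta.
\end{equation}

\emph{Step 3: an estimate in the mean.} Let $r=n^{-a}$. Sort the indices into $O(\theta^{-2d})$ classes, on each of which $(z_i,v_i/\delta)$ varies by at most $\theta$. Suppose that classes $I$ and $J$ contain a pair with $S^r_{ij}>0$ and $e_{ij}>C_1\theta\delta$, where $C_1$ is large. By~\eqref{eq:p} we have $e>\theta\delta$ throughout $I\times J$, so by~\eqref{eq:signs} this product contains no inner pair. Then \ref{R2} gives
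\[ \sum_{I\times J}S^r_{ij}\le Cr^{1/3}\sqrt{|I||J|}. \]
If instead $e_{ij}<-C_1\theta\delta$, we use outer pairs. The sum over all such $(I,J)$ is at most $Cr^{1/3}\theta^{-2d}k=C\theta k$. Since $|e_{ij}|\le C\delta$, and $S^r$ has bounded row sums,
\begin{equation}\label{eq:mean}
\sum_{i,j}S^r_{ij}|e_{ij}|\le C\theta\delta k.
\end{equation}

Divide $\bbR^d$ into cubes of side $r/(100d)$. By \ref{R1}, each cube in our ball contains a number of points comparable to $kr^d$. Share the cube equally among these points, and let $v(z)=v_i$ on the part assigned to $i$. For $h\in\mathcal A$ the pair $(z,z+h)$ is then assigned to a pair with $S^r_{ij}>0$. By~\eqref{eq:p} and~\eqref{eq:mean}, Lemma~\ref{lem:frechet} applies to $v/\delta$ and $p/\delta$. With the resulting $P_1$ we make the replacements
\[ P\to P+\delta P_1,\qquad v_i\to v_i-\delta P_1(z_i),\qquad p\to p+2\delta\,u\cdot\big(P_1(z+u)-P_1(z)\big). \]
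They change $e_{ij}$ by $O(r\delta)$ on the pairs concerned, so~\eqref{eq:signs} and~\eqref{eq:mean} remain true. On a smaller ball we now have $\sum_i|v_i|\le C\theta^{1/3}\delta k$. Then~\eqref{eq:mean} bounds the $\Lp{1}$ norm of $p$, and hence its supremum, by $C\theta^{1/3}\delta$.

\emph{Step 4: a uniform estimate.} Let $R'$ be the current radius, and set
\[ I_l=\{i:|z_i|\le R'-2l,\ |v_i|>4^l\theta^{1/6}\delta\}. \]
Then $|I_0|\le C\theta^{1/6}k$. Let $i\in I_{l+1}$. By \ref{R1} there are at least $ck\sigma$ inner pairs $(i,j)$ with $u_{ij}\cdot v_i\le-|v_i|/2$. For these,~\eqref{eq:signs} gives $2|v_j|\geq|v_i|-C\theta^{1/3}\delta$, so $j\in I_l$. Using \ref{R2} with $r=\theta^{1/8}$, and $I_{l+1}\subset I_l$,
\[ c|I_{l+1}|\le\sum_{I_{l+1}\times I_l}S^-_{ij}\le Cr^{1/3}|I_l|+\frac{|I_l|^2}{kr}\le C\theta^{1/24}|I_l|. \]
As $\theta$ is a negative power of $n$, the set $I_l$ is empty after a bounded number of steps. So $|v_i|\le\theta^{1/7}\delta$ on a smaller ball, as claimed.

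After a bounded number of rounds,~\eqref{eq:ind} holds with $\delta=n^a\sigma$. One more application of Step 2 gives the second assertion. The number of rounds, the degrees and the losses of radius depend only on $a$, $d$ and $\kappa$. We can therefore fix $R_0$ so that the final ball contains $B_{20}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

For each graph we fix an admissible pair $(M',\rho')$ and points $x_i'$ that satisfy \ref{R1} and realise the graph, if there are any. Otherwise we make an arbitrary choice. On the event of Lemma~\ref{lem:regular} the sample itself is a candidate. We define $\hPsi(x)$ to be a point of $M'$, selected by a fixed rule, that minimises the size of the symmetric difference between
\[ \{j:\sfd(\hPsi(x),x_j')<\eps\}\qquad\text{and}\qquad\{j:\sfd(x,x_j)<\eps\}. \]

Take $o$ and $P$ as in Lemma~\ref{lem:rigid}. Let $x$ have coordinate $z\in B_5$, and let $x'\in M'$ have coordinate $P(z)$. Every neighbour of $x$ or of $x'$ is within three edges of the pilot point nearest to $x$, so it has $z_j\in B_{10}$. By the lemma, the two sets of neighbours can differ only at indices with $|F(z,z_j)-1|\le Cn^a\sigma$. There are at most $Ckn^a\sigma$ of these. On the other hand, by \ref{R1}, two points of $M'$ at distance $t\eps\geq\sigma\eps$ have neighbour sets that differ in at least $ck\min\{t,1\}$ indices. Hence
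\begin{equation}\label{eq:out}
\hPsi(x)\text{ has coordinate }P(z)+O(n^a\sigma).
\end{equation}
On both manifolds the distance between pilot points is comparable, up to an additive $C\eps$, to $\eps$ times their graph distance. Together with~\eqref{eq:out} this proves (i).

Now fix any $x\in M$, and use rescaled coordinates at $x$ and at $\hPsi(x)$. We transfer to these coordinates the polynomials belonging to all $o$ within distance $2R^2\eps$ of $x$. Up to an error $\sigma$ they remain polynomials, of some bounded degree $N_1$. By~\eqref{eq:out}, those belonging to neighbouring points $o$ agree to $O(n^a\sigma)$ on a unit ball, and therefore to $O(R^{2N_1}n^a\sigma)$ on $B_{R^2}$. Any two are joined by a chain of length $O(R^2)$. We choose $b=a/(4N_1+4)$. Then a single polynomial $P$ represents $\hPsi$ on $B_{R^2}$ with error $o(\gamma)$. After a rigid motion, $P=\Id+E$ with $|E|\le n^{-a}$ on this ball, and so $|\nabla^jE|\le Cn^{-a}R^{-2j}$.

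This gives local maps with the bounds in (ii). They differ from one another by $o(\gamma\eps)$, so gluing them with a partition of unity at scale $\ell$ proves (ii). Finally, the polynomials $\Theta_0=\Id$ and $\Theta_{l+1}=\Id-E\circ\Theta_l$ are $2$-Lipschitz on $B_{R^2/2}$ and invert $P$ there up to $O(n^{-al})$. Taking $l>2/a$ and using (i) proves (iii). \qed

\section{Global Estimates}\label{sec:Global}

We take $n_1=\lfloor n/4\rfloor$ and condition on pilot points for which \ref{R1} and Proposition~\ref{prop:local} hold. We may assume $m\geq1/\kappa$. We write
\[ X\lessapprox Y\quad\text{if}\quad X\le Cn^{C_0a}Y,\quad\text{where $C_0$ depends only on $d$ and $m$}. \]
The constant $C$ may depend on $a$, but $C_0$ does not. We take $a$ so small that all the factors $n^{C_0a}$ below are at most $n^{\kappa/10}$.

The vertices $n_1<i\le n/2$ are divided into \emph{batches} of equal size $n_0$. We will need $CT\log^2n$ batches, where $T\lessapprox1$ is defined in Lemma~\ref{lem:precond} without reference to $n_0$. Thus $n\lessapprox n_0$. The aim of the section is the following result.

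\begin{proposition}\label{prop:global}
Let $\chi$ be a fixed smooth function on $\bbR^D$. There is a function $\Phi_\chi$, which does not depend on the batches, with
\[ \|\Phi_\chi\|_{\Ck{2m}}\le C,\qquad\|\Phi_\chi-A_\infty^{-m}(\chi\circ\Psi)\|_{\Ck{1}}\le C/R. \]
There is also a function $\hPhi_\chi$, observable from the pilot points and the batches, such that for each $x\in M$, with overwhelming probability, $|\hPhi_\chi(x)-\Phi_\chi(x)|\lessapprox\eps/k$.
\end{proposition}

We will solve $m$ equations $A_qu=f$ in succession. The solutions will have pointwise error $\lessapprox\eps/\sqrt k$, but their smooth averages at scale $\ell$ will have error $\lessapprox\eps/k$. A local polynomial fit then converts the second bound into a pointwise one.

\subsection{Removing the Density Fluctuations}

Let $J$ be the least integer with $R^{-J}\le n^{-5}$. The function $m_0(x)=n_1/\sum_{j\le n_1}\eta_\eps(x,x_j)$ is observable, and $|1-m_0K\rho|\le n^{-a}$ by \ref{R1}. Define
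\begin{equation}\label{eq:q}
q_0=\rho\,m_0\sum_{0\le l\le21/a}(1-m_0K\rho)^l,\qquad q_{l+1}=q_l(2-Kq_l),\qquad q=q_J.
\end{equation}
Let $\bar q_l$ and $\bar q$ be given by the same recursion, started from $\bar q_0=\rho/K\rho$. By~\eqref{eq:K}, $\bar q_l=1+O(\eps)$ in every $\Ck{j}$. Moreover $\|q_l-\bar q_l\|_\infty\le n^{-20}$.

We write $A=A_q$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\Lp{2}(q\dd x)$. We set $\|u\|_{\pm1}^2=\langle A^{\pm1}u,u\rangle$. Since $1\le A\le3\eps^{-2}$, we have $\eps\|u\|\le C\|u\|_{-1}$. The part of a function that is not smooth at scale $\ell$ is measured by
\[ [f]=\inf_{\tilde f}\Big\{\|f-\tilde f\|+R^{-J}\|\tilde f\|_{J,\ell}\Big\},\qquad\|\tilde f\|_{J,\ell}=\sum_{j\le J}\ell^j\|\tilde f\|_{\Hk{j}}. \]
We have $cn^{-6}\|f\|\le[f]\le\|f\|$. An operator that is bounded for both $\|\cdot\|$ and $\|\cdot\|_{J,\ell}$ is bounded for $[\cdot]$, and it remains so after adding an operator of $\Lp{2}$ norm $O(n^{-6})$. We may therefore replace $q_l$ by $\bar q_l$ when proving bounds in terms of $[\cdot]$.

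\begin{lemma}\label{lem:volume}
From the graph one can compute a signed measure $\hat q$, supported on one batch, such that for every fixed bounded function $f$,
\[ \bbE\,\hat q(f)=\int fq\dd x,\qquad\mathrm{Var}\,\hat q(f)\lessapprox\frac1n\Big([f]^2+\frac{\|f\|^2}k\Big). \]
Measures computed on different batches are independent.
\end{lemma}

\begin{proof}
With $m_0$ held fixed, $\int fq\dd x$ is a polynomial in $\rho$. By~\eqref{eq:q} it is a linear combination of boundedly many integrals $\int h\dd\mu^{\otimes L}$, each indexed by a rooted tree with $L$ vertices. The kernel $h$ is the product of $f$ at the root, powers of $m_0$ at the vertices, and $\eta_\eps$ on the edges. We replace each integral by the average of $h$ over $L$-tuples of distinct points of the batch. This defines $\hat q$, which is unbiased and can be computed from the graph.

We use Hoeffding's decomposition~\cite{Hoeffding}. The kernel $h$ is at most $C\eps^{-d(L-1)}$ times the value of $|f|$ at the root, and it is supported on tuples of diameter at most $C\eps$. Its conditional expectation given $j$ of its arguments therefore has second moment at most $C\eps^{-d(j-1)}\|f\|^2$. The components of order $j\geq2$ contribute at most $Cn_0^{-j}\eps^{-d(j-1)}\|f\|^2\lessapprox\|f\|^2/(nk)$ to the variance.

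The first order components add up to a centred empirical average of the functional derivative of $\int fq\dd x$ with respect to $\rho$. By the chain rule this derivative is $T_*T_0\cdots T_{J-1}f$, where $T_*$ is bounded on $\Lp{2}$ and
\[ T_lf=(2-Kq_l)f-K(q_lf). \]
Each $T_l$ is bounded on $\Lp{2}$. With $\bar q_l$ in place of $q_l$,~\eqref{eq:K} gives $\|T_lf\|_{\Hk{j}}\le C\eps\|f\|_{\Hk{j+1}}$. Since $\eps^J=R^{-J}\ell^J$, the derivative has $\Lp{2}$ norm at most $C[f]$.
\end{proof}

\subsection{Operator Bounds}

We call $U$ \emph{$\lambda$-regular} if $\|U\|_{\Ck{\lambda+j}}\le C_j\ell^{-j}$ for all integers $j\geq0$. We also set
\[ \Gamma_uf(y)=\frac1\eps\int\eta_\eps(x,y)\big(u(x)-u(y)\big)f(x)q(x)\dd x. \]

\begin{lemma}\label{lem:op}
\begin{enumerate}[label=(\alph*)]
\item If $U$ is $1$-regular, then $[Uf]+[\Gamma_Uf]+[f\,\Gamma_U1]\le C[f]$. Also $[Af]\le C\eps^{-2}[f]$.
\item If $0<\omega\le1/4$ and $Z=1-\omega\eps^2A$, then $[Z^jf]\le C[f]$ for $j\le1/\eps$.
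\item There is a linear operator $G$ with the following property. If $U$ is $\lambda$-regular, with $\lambda>0$ not an integer, then $GU$ and $R(G-A_\infty^{-1})U$ are $(\lambda+2)$-regular, and $\|A^{-1}U-GU\|_\infty\le Cn^{-5}$.
\item If $|\phi|\le C\eps^{-d}$ and $\phi$ is supported in a ball of radius $C\ell$, then $\|\phi\|_{-1}\lessapprox\eps^{1-d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:K} and the product rule.

For (b), replace $q$ by $\bar q$. Then $Z$ is a contraction on $\Lp{2}(\bar q\dd x)$. Fix smooth vector fields that span $TM$, and let $X$ be a product of $j$ of them. The maps $x\mapsto\psi(x,\eps w)$ and the weights in~\eqref{eq:K} are within $O(\eps)$ of the identity and of $1$, with all derivatives. Hence $\|(XZ-ZX)f\|\le C\eps\|f\|_{\Hk{j}}$. The norm $\sum_X\ell^{j}\|Xf\|_{\Lp{2}(\bar q\dd x)}$, with the sum over all products of length $j\le J$, is equivalent to $\|f\|_{J,\ell}$. In this norm $Z$ is bounded by $1+C\eps$, which proves (b).

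For (c), let $Y=1-A_{\bar q}A_\infty^{-1}$ and $G=A_\infty^{-1}\sum_{l<J}Y^l$. By~\eqref{eq:cons} and the Schauder estimates, $\|YU\|_{\Ck{\lambda+j}}\le C\eps\|U\|_{\Ck{\lambda+j+1}}$. So $R^lY^lU$ is $\lambda$-regular, which gives the first two claims. The last follows from $A_{\bar q}GU=U-Y^JU$ and the fact that $A^{-1}$ is a contraction in the supremum norm.

For (d), let $\tilde u$ be the average of $u$ against a smooth kernel at scale $\eps$, of unit mass and supported in $\{\sfd<\eps\}$. By Cauchy--Schwarz, $\|\tilde u\|_{\Hk{1}}+\eps^{-1}\|u-\tilde u\|\le C\|u\|_1$. The Sobolev inequality gives $|\langle\phi,u\rangle|\le C(\|\phi\|_{\Lp{p'}}+\eps\|\phi\|)\|u\|_1$, with $p=2d/(d-2)$, or with $p=2/a$ if $d=2$. This proves the claim.
\end{proof}

We next build a preconditioner. Let $\mathcal N$ be a maximal $\ell$-separated subset of $M'$. For $p\in\mathcal N$ choose a smooth function $\chi_p\geq0$ on $\bbR^D$, supported in $B(p,3\ell)$, with $\|\chi_p\|_{\Ck{j}}\le C\ell^{-j}$. We require $\sum_p\chi_p=1$ within distance $\ell$ of $M'$. For $\bc\in\bbR^{\mathcal N}$ set
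\[ I\bc=\sum_pc_p\,\chi_p\circ\hPsi,\qquad|\bc|_B^2=\bc^\top B\bc=\ell^d\sum_pc_p^2+\ell^{d-2}\sum_{|p-p'|\le10\ell}(c_p-c_{p'})^2. \]
The symmetric matrix $B$ is known and $I\bc$ is observable. With $I^*$ the adjoint of $I$, let
\[ \cP_0=IB^{-1}I^*,\qquad\cP=\eps^2+\cP_0. \]

\begin{lemma}\label{lem:precond}
We have
\begin{equation}\label{eq:I}
\begin{gathered}
\|I\bc\|_1\le C|\bc|_B,\qquad|B^{-1}I^*\zeta|_B\le C\|\zeta\|_{-1},\\
[I\bc]\lessapprox\frac\eps k|\bc|_B,\qquad\|I\bc\|_\infty\lessapprox\eps^{1-d/2}|\bc|_B.
\end{gathered}
\end{equation}
There are a constant $\omega\in(0,1/4]$ and a number $\beta\in(0,\omega/2]$ with $1/\beta\lessapprox1$, neither depending on the data, with the following property. If $Q=1-\omega\cP A$ and $T=\lceil\beta^{-1}\log^2n\rceil$, then for $j\le T$,
\begin{equation}\label{eq:Q}
\|Q^{*j}\phi\|_{-1}\le(1-\beta)^j\|\phi\|_{-1},\qquad\eps[Q^{*j}\phi]\lessapprox\eps[\phi]+\frac1k\|\phi\|_{-1}.
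\end{equation}
\end{lemma}

\begin{proof}
Near $M'$ the gradient of $\sum_pc_p\chi_p$ is at most $C/\ell$ times the local oscillation of $\bc$. With Proposition~\ref{prop:local}(i) this gives the first bound in~\eqref{eq:I}, and the second is its dual. Comparing $I\bc$ with $\sum_pc_p\chi_p\circ\Psi$ and using Proposition~\ref{prop:local}(ii) gives $[I\bc]\le C(\gamma\eps+R^{-J})|\bc|_B$, which is the third. For the fourth, $I\bc(x)$ differs from its average over $B(x,\eps)$ by at most $C\ell^{1-d/2}|\bc|_B$, and Lemma~\ref{lem:op}(d) bounds the average.

It follows that $\langle\cP\zeta,\zeta\rangle\le C\|\zeta\|_{-1}^2$. For the reverse inequality, take any $u$. Let $c_p$ be its average over a ball of radius $\ell$ about a point that $\hPsi$ maps to within $\eps$ of $p$. Then
\[ \eps^{-2}\|u-I\bc\|^2+|\bc|_B^2\le C\|u\|^2+\frac C{\eps^2\ell^d}\iint_{\sfd(x,y)\le C\ell}|u(x)-u(y)|^2\dd x\dd y\lessapprox\|u\|_1^2. \]
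For the last step, cover $M$ by balls of radius $\eps/8$, and join any two within distance $C\ell$ by a chain of $O(R)$ overlapping balls. Each link is used $O(R^{2d})$ times. Writing $u=(u-I\bc)+I\bc$ and using Cauchy--Schwarz, we get $\langle\zeta,u\rangle\lessapprox\langle\cP\zeta,\zeta\rangle^{1/2}\|u\|_1$. Thus $\beta A^{-1}\le\omega\cP\le A^{-1}$ for suitable $\omega$ and $\beta$, which gives the first bound in~\eqref{eq:Q}.

Finally, $Q^*=Z-\omega A\cP_0$, so
\[ Q^{*j}\phi=Z^j\phi-\omega\sum_{i<j}Z^{j-1-i}A\cP_0Q^{*i}\phi. \]
The second bound follows from Lemma~\ref{lem:op}(a),(b) and~\eqref{eq:I}.
\end{proof}

\subsection{An Unbiased Iteration}

Let $u$ and $f$ be observable from the vertices used so far. Take $\hat q$ and $\hat q'$ from two fresh batches. Writing $\partial u=u(x)-u(y)$ and $\hat\chi_p=\chi_p\circ\hPsi$, define
\begin{align*}
\hat r(x)&=f(x)-u(x)-\frac1{\eps^2}\int\eta_\eps(x,y)\,\partial u\dd\hat q(y),\\
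\hat b_p&=\int(f-u)\hat\chi_p\dd\hat q-\frac1{2\eps^2}\iint\eta_\eps(x,y)\,\partial u\,\partial\hat\chi_p\dd\hat q(x)\dd\hat q'(y).
\end{align*}
These are conditionally unbiased estimates of $f-Au$ and $I^*(f-Au)$. The update
\begin{equation}\label{eq:update}
u^+=u+\omega\big(\eps^2\hat r+IB^{-1}\hat b\big)=u+\omega\cP(f-Au)+\omega\Xi
\end{equation}
is observable, and the noise $\Xi$ defined by this identity has conditional mean zero.

\begin{lemma}\label{lem:noise}
Suppose there are deterministic $1$-regular functions $U$ and $U'$ such that $\bbE|u(x)-U(x)|^2$ and $\bbE|f(x)-U'(x)|^2$ are at most $\alpha^2\eps^2$ for all $x$. Then, for deterministic $\zeta$ and all $x$,
\[ \bbE\langle\Xi,\zeta\rangle^2\lessapprox\frac1n\Big(\eps^2[\zeta]^2+\Big(\alpha^2+\frac1k\Big)\|\zeta\|_{-1}^2\Big),\qquad\bbE\,\Xi(x)^2\lessapprox(1+\alpha^2)\frac{\eps^2}k. \]
\end{lemma}

\begin{proof}
Let $\nu=\hat q-q\dd x$ and $\nu'=\hat q'-q\dd x$. Write $\Xi=\Xi'+IB^{-1}\mathbf n$, where $\Xi'$ is the noise in $\eps^2\hat r$ and $\mathbf n$ is the noise in $\hat b$.

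We have $\langle\Xi',\zeta\rangle=-\eps\,\nu(\Gamma_u\zeta)$. By Jensen's inequality, $\bbE\|\Gamma_{u-U}\zeta\|^2\le C\alpha^2\|\zeta\|^2$. Lemmas~\ref{lem:volume} and~\ref{lem:op}(a) give
\[ \bbE\langle\Xi',\zeta\rangle^2\lessapprox\frac{\eps^2}n\Big([\zeta]^2+\Big(\alpha^2+\frac1k\Big)\|\zeta\|^2\Big). \]
Applying Lemma~\ref{lem:volume} to $y\mapsto\eta_\eps(x,y)\partial u$ gives $\bbE\,\Xi'(x)^2\lessapprox(1+\alpha^2)\eps^2/k$.

Now fix $\bc$, and set $v=I\bc$, $h=\eps^{-2}\eta_\eps\,\partial u\,\partial v$ and $H(y)=\int h(x,y)q(x)\dd x$. Then
\[ \bc\cdot\mathbf n=\nu\big((f-u)v\big)-\tfrac12(\nu+\nu')(H)-\tfrac12(\nu\otimes\nu')(h). \]
The functions $(f-u)v$ and $H=\eps^{-1}(\Gamma_uv-v\Gamma_u1)$ are linear in $(u,f)$. Their parts coming from $(U,U')$ have $\Lp{2}$ norm at most $C\|v\|_1$, and $[\cdot]$ norm at most $C\eps^{-1}[v]$. The remaining parts have expected squared $\Lp{2}$ norm at most $C\alpha^2\|v\|_1^2$. For the last term we apply Lemma~\ref{lem:volume} in each variable, and obtain
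\[ \bbE\big((\nu\otimes\nu')(h)\big)^2\lessapprox n^{-2}\,\bbE\|h\|_{\Lp{2}(M\times M)}^2\le\frac{C(1+\alpha^2)}{nk}\|v\|_1^2. \]
By~\eqref{eq:I}, therefore, $\bbE(\bc\cdot\mathbf n)^2\lessapprox n^{-1}(\alpha^2+1/k)|\bc|_B^2$.

The first claim follows by taking $\bc=B^{-1}I^*\zeta$. For the second take $\bc=B^{-1}(\hat\chi_p(x))_p$. Then $|\bc|_B^2=I\bc(x)$, so $|\bc|_B\lessapprox\eps^{1-d/2}$ by~\eqref{eq:I}.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $f$ be observable, and suppose $\sup_x\bbE|f(x)-U(x)|^2\lessapprox\eps^2/k$ for a deterministic $1$-regular $U$. Let $u_t$ be the result of $t$ steps of~\eqref{eq:update}, started from $u_0=0$, and let $e_t=u_t-A^{-1}f$. Then, for all deterministic $\phi$,
\[ \sup_x\bbE|u_T(x)-GU(x)|^2\lessapprox\frac{\eps^2}k,\qquad\bbE\langle e_T,\phi\rangle^2\lessapprox\frac1n\Big(\eps^2[\phi]^2+\frac1k\|\phi\|_{-1}^2\Big). \]
\end{lemma}

\begin{proof}
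By Lemma~\ref{lem:op}(c) with $\lambda=1/2$, the function $GU$ is $1$-regular. As $A^{-1}$ is a Markov operator, $\sup_x\bbE|A^{-1}f-GU|^2\lessapprox\eps^2/k$. Let $\alpha_t^2=\eps^{-2}\sup_x\bbE\,e_t(x)^2$. Then Lemma~\ref{lem:noise} applies to the noise $\Xi_t$ of step $t$, with $\alpha^2\lessapprox\alpha_t^2+1/k$. We have
\begin{equation}\label{eq:duhamel}
e_t=Q^te_0+\omega\sum_{i<t}Q^{t-1-i}\Xi_i,
\end{equation}
and the terms are uncorrelated, since the $\Xi_i$ are martingale differences.

For pointwise bounds, write $Qw(x)=\varsigma(x)w(x)+\langle w,\phi_x\rangle$, where
\[ \varsigma=1-\omega\eps^2-\omega Kq\in[0,1-\beta],\qquad\langle w,\phi_x\rangle=\omega K(qw)(x)-\omega\cP_0Aw(x). \]
By Lemma~\ref{lem:op}(d) and~\eqref{eq:I}, $\|\phi_x\|_{-1}\lessapprox\eps^{1-d/2}$. Iterating,
\[ Q^jw(x)=\varsigma(x)^jw(x)+\sum_{i<j}\varsigma(x)^{j-1-i}\langle w,Q^{*i}\phi_x\rangle. \]
We insert this into~\eqref{eq:duhamel}, and use Lemma~\ref{lem:noise},~\eqref{eq:Q} and $\eps[\zeta]\le C\|\zeta\|_{-1}$. For $t\le T$ this gives
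\[ \alpha_t^2\le n^{C}(1-\beta)^{2t}+\varpi\sum_{i<t}(1-\beta)^{2(t-i)}(1+\alpha_i^2),\qquad\varpi\lessapprox1/k. \]
As $a$ is small, $\varpi T\le1/4$. By induction,
\begin{equation}\label{eq:alpha}
\alpha_t^2\le2n^C(1-\beta)^{2t}+2\varpi T.
\end{equation}
Since $(1-\beta)^T\le e^{-\log^2n}$, the first claim follows.

For the second, test~\eqref{eq:duhamel} with $\phi$ and apply Lemma~\ref{lem:noise} to $\zeta=Q^{*(T-1-i)}\phi$. By~\eqref{eq:Q}, the $i$th term has second moment
\[ \lessapprox\frac1n\Big(\eps^2[\phi]^2+\Big(\frac1k+\alpha_i^2(1-\beta)^{2(T-i)}\Big)\|\phi\|_{-1}^2\Big). \]
By~\eqref{eq:alpha}, $\alpha_i^2(1-\beta)^{2(T-i)}\lessapprox1/k$. The initial term contributes at most $n^C(1-\beta)^{2T}\|\phi\|_{-1}^2$. Summing over $i<T$ completes the proof.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:global} and Theorem~\ref{thm:coord}}

We start with the local polynomial fit.

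\begin{lemma}\label{lem:fit}
Let $x\in M$ and $\|\Phi\|_{\Ck{2m}}\le C$. Suppose we know the values $\Phi(x_j)+w_j$ at $n'$ vertices, and that every ball of radius $\eps$ in $M$ contains a number of these vertices comparable to $n'\eps^d$. Then we can estimate $\Phi(x)$, using $\hPsi$, with error at most
\[ C\gamma\eps+C\max_\varphi\Big|\frac1{n'}\sum_j\varphi(\hPsi(x_j))\,w_j\Big|. \]
Here $\varphi$ ranges over boundedly many functions on $\bbR^D$, determined by $M'$ and $\hPsi(x)$. They are supported in $B(\hPsi(x),2\ell)$ and satisfy $\|\varphi\|_{\Ck{j}}\le C\ell^{-d-j}$.
\end{lemma}

\begin{proof}
We fit a polynomial of degree $2mN$ in the variable $\hat z=\pi'(\hPsi(\cdot)-\hPsi(x))/\ell$ by weighted least squares, and return its constant term. The weight is a smooth cutoff that equals one on $B(\hPsi(x),\ell)$ and vanishes outside $B(\hPsi(x),2\ell)$. Let the functions $\varphi$ be $\ell^{-d}$ times the products of the cutoff with the monomials.

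By Proposition~\ref{prop:local}(i) and the assumption on the vertices, the Gram matrix divided by $n'\ell^d$ is bounded above and below. By Taylor's theorem and Proposition~\ref{prop:local}(iii), $\Phi$ is within $C(\gamma\eps+\ell^{2m})$ of a polynomial in $\hat z$ of this degree. Since $\ell^{2m}\le\eps^m\le1/n\le\gamma\eps$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $U=\chi\circ\Psi$, which is $1$-regular, and set $\Phi_\chi=G^mU$. Applying Lemma~\ref{lem:op}(c) $m$ times, starting from $\lambda=1/2$, gives both bounds on $\Phi_\chi$.

Let $f_0=\chi\circ\hPsi=U+O(\gamma\eps)$. For $i=1,\dots,m$, let $f_i$ be the output of Lemma~\ref{lem:solve} with right-hand side $f_{i-1}$. We have $A^{-m}f_0=\Phi_\chi+O(\gamma\eps)$, and the error
\[ w=f_m-A^{-m}f_0=\sum_{i=1}^mA^{-(m-i)}\big(f_i-A^{-1}f_{i-1}\big) \]
satisfies $\sup_y\bbE\,w(y)^2\lessapprox\eps^2/k$. We apply Lemma~\ref{lem:fit} to the values of $f_m$ on a fresh batch, which satisfies the counting assumption with overwhelming probability.

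Fix $\varphi$ as in that lemma. The batch average of $(\varphi\circ\hPsi)w$ differs from $\int(\varphi\circ\hPsi)w\dd\mu$ by a quantity with second moment $\lessapprox\eps^2/(kn\ell^d)\le\eps^2/k^2$. This integral in turn differs from $\langle w,\phi\rangle$, where $\phi=(\varphi\circ\Psi)\rho/\bar q$, by a quantity with second moment $\lessapprox\gamma^2\eps^2/k$.

The function $\ell^{d+1}\phi$ is $1$-regular. By Lemma~\ref{lem:op}(c),(d), for $0\le i\le m$,
\[ [A^{-i}\phi]\le C\ell^{-d-1}n^{-5}\le n^{-2},\qquad\|A^{-i}\phi\|_{-1}\le\|\phi\|_{-1}\lessapprox\eps^{1-d/2}. \]
Lemma~\ref{lem:solve} now gives
\[ \bbE\langle w,\phi\rangle^2\lessapprox\frac{\eps^{2-d}}{nk}=\frac{\eps^2}{k^2}. \]
By Chebyshev's inequality, the estimate of $\Phi_\chi(x)$ has error $\lessapprox\eps/k$ with probability at least $3/4$. We repeat the construction $\lceil\log^2n\rceil$ times on disjoint batches, and let $\hPhi_\chi$ be the pointwise median. The target $\Phi_\chi$ is the same each time, so the probability of failure is at most $e^{-c\log^2n}$.
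\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $\chi^1,\dots,\chi^{D'}$ be a smooth partition of unity on $B(0,2\Lambda_0)$, with supports of diameter at most a small constant $c_0$. Let $\Phi=(\Phi_{\chi^l})_l$ and $\hPhi=(\hPhi_{\chi^l})_l$.

We show that $\Phi$ is an embedding. Let $\iota:M\to\bbR^D$ be the inclusion. The function $A_\infty^m\iota$ is bounded and Lipschitz. Let $t_l$ be its value at some point where $\chi^l\circ\Psi\neq0$, or $t_l=0$ if there is no such point. By Proposition~\ref{prop:local}(i),(ii),
\[ \Big\|\sum_lt_l\,\chi^l\circ\Psi-A_\infty^m\iota\Big\|_\infty\le C(c_0+\eps), \]
where $C$ does not depend on $c_0$. Since $A_\infty^{-m}$ maps $\Lp{\infty}$ boundedly into $\Ck{1}$, Proposition~\ref{prop:global} gives $\|\sum_lt_l\Phi_{\chi^l}-\iota\|_{\Ck{1}}\le Cc_0+o(1)$. Geodesic and Euclidean distances on $M$ are comparable. For small $c_0$ we conclude that $|\Phi(x)-\Phi(y)|\geq c|x-y|$.

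The points $x_i$ with $i>n/2$ are independent of the construction. By a union bound, the vectors $\hPhi_i=\hPhi(x_i)$ satisfy $|\hPhi_i-\Phi(x_i)|\lessapprox\eps/k$ for all these $i$, with overwhelming probability. For $i\le n/2$ we define $\hPhi_i$ by applying Lemma~\ref{lem:fit} to these vectors at $x=x_i$, which gives the same bound. Finally, $C_0$ does not depend on $a$, so the theorem follows on starting from a smaller $a$.
\end{proof}

\section{$\Lp{2}$ Error Estimates}\label{sec:Error}

We now prove Theorem~\ref{thm:main}. Throughout, $h=n^{-1/(2s+d)}$.

\subsection{The Upper Bound}

It is enough to estimate $g(x_i)$ for $i>n/2$, since we can then reverse the order of the vertices. We apply Theorem~\ref{thm:coord} with $2m\geq s+2$, and let $\delta=n^a\eps/k$. Decreasing $a$ if necessary, we have $\delta\le n^{-1/d}\le h$.

Divide $\bbR^{D'}$ into cubes of side $h$. For each cube $E$, we fit a polynomial of degree $s-1$ by least squares to the pairs $(\hPhi_i,y_i)$ with $i>n/2$ and $\hPhi_i\in E$. The fitted values are $\Pi y$, where $\Pi$ is an orthogonal projection that depends only on $W$. On the event of Theorem~\ref{thm:coord}, only cubes within distance $h$ of $\Phi(M)$ are used, and there are at most $Ch^{-d}$ of them. The noise therefore contributes at most $C/(nh^d)=Ch^{2s}$ to the mean squared error.

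For such a cube, let $\pi_E$ be the projection onto the tangent plane of $\Phi(M)$ at a point nearest to $E$. Then $\pi_E\circ\Phi$ is a local chart on $M$, with uniform $\Ck{s+1}$ bounds on it and its inverse. Let $U_E\subset M$ correspond in this chart to a ball of radius $Ch$, large enough to contain $\pi_EE$ and the image of every $x$ with $\mathrm{dist}(\Phi(x),E)\le h$. The sets $U_E$ have bounded overlap. By the Bramble--Hilbert lemma there is a polynomial $P_E$ of degree $s-1$ with
\[ \|g-P_E\circ\pi_E\circ\Phi\|_{\Lp{2}(U_E)}\le Ch^s\|g\|_{\Hk{s}(U_E)},\qquad\sup|\nabla P_E|\le Ch^{-d/2}\|g\|_{\Hk{s}(U_E)}, \]
where the supremum is over that ball. The vector with entries $P_E(\pi_E\hPhi_i)$, for $\hPhi_i\in E$, lies in the range of $\Pi$. So the squared bias is at most
\[ \frac2n\sum_E\ \sum_{i>n/2,\ x_i\in U_E}\Big(|g-P_E\circ\pi_E\circ\Phi|^2(x_i)+\delta^2\sup|\nabla P_E|^2\Big). \]
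The map $\Phi$ is independent of these points. The expectation is therefore at most
\[ C(h^{2s}+\delta^2)\sum_E\|g\|_{\Hk{s}(U_E)}^2\le C(h^{2s}+\delta^2). \]

On the exceptional event, the conditional mean squared error is at most $1+\|g\|_{\Lp{2}(\mu_n)}^2$, because $\Pi$ is a projection. By the Sobolev embedding, $g$ is bounded in $\Lp{p}$ for some $p>2$. H\"older's inequality shows that this event contributes $O(1/n)$. \qed

\subsection{The Lower Bound}

The first term is classical, and holds even if the points are revealed~\cite{Stone,Tsybakov}. Take $ch^{-d}$ smooth bumps $\varphi_l$ with disjoint supports, of width $h$ and height $ch^s$, and let $g=\sum_l\pm\varphi_l$ with independent uniform signs. Then $\|g\|_{\Hk{s}}\le1$. Given the points, the $l$th sign is misclassified with probability at least $\bbP(\xi_1>\sqrt{S_l})$, where $S_l=\sum_i\varphi_l(x_i)^2$. Such an error costs at least $S_l/n$. With probability at least $1/2$, $S_l$ is comparable to $nh^{2s+d}=1$. The Bayes risk is therefore at least $c/(nh^d)=ch^{2s}$.

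For the second term, fix a chart on a ball of constant radius. Let $g$ be a smooth function with $\|g\|_{\Hk{s}}\le1$ that equals a constant $c>0$ times the first coordinate on this ball. Let $x$ lie in the concentric ball of half the radius, and let $x^+$ be its translate by $t=c_1/(n\eps^{d-1})$ in the first coordinate.

The $\eps$-balls about $x$ and $x^+$ have a symmetric difference of $\mu$-measure at most $Ct\eps^{d-1}$, which is at most $1/(2n)$ when $c_1$ is small. So, with probability at least $1/2$ over the other points, the graph is the same for $x_i=x$ and for $x_i=x^+$. On this event, given the other points and labels, $\hat u_i$ is the same function of $y_i$ in the two cases. The two Gaussian laws of $y_i$ are at total variation distance at most $1/2$, and the two targets differ by $ct$. Hence
\[ \bbE\big[|\hat u_i-g(x_i)|^2\,\big|\,x_i=x\big]+\bbE\big[|\hat u_i-g(x_i)|^2\,\big|\,x_i=x^+\big]\geq ct^2. \]
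We integrate over $x$, using the lower bound on $\rho$, and average over $i$. This gives $\bbE\|\hat u-g\|_{\Lp{2}(\mu_n)}^2\geq c(n\eps^{d-1})^{-2}$, and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
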